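# How Many Letters Preserve the Information Radius? Finite Alphabet Reductions for Families with Polynomial Redundancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantizing a memoryless source letter by letter can only lower the information radius (minimax redundancy) of its family. Silva and Piantanida call a sequence of sizes $(k_n)_n$ *sufficient* if quantizers with $k_n$ cells retain a fraction $1-o(1)$ of the radius at block-length $n$. We ask how large these sizes must be in terms of the radius itself. We find the exact worst-case answer for families on a countably infinite alphabet whose radius is of order $n^\gamma$, with $0<\gamma<1$. A sequence is sufficient for all envelope families of this order if and only if $k_n/n^\gamma\to\infty$, and for all families of this order if and only if $\log\log k_n/n^\gamma\to\infty$. For convex families there is a phase transition at order $\sqrt n$: the condition is $\log k_n/n^\gamma\to\infty$ when $\gamma<1/2$, and $\log\log k_n/n^\gamma\to\infty$ when $\gamma\ge1/2$. The main step is a dimension reduction theorem for convex families with $\gamma<1/2$, which needs no assumption on smoothness, tails or likelihood ratios.

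**Index Terms.** Universal source coding, countably infinite alphabets, information radius, quantization, convex families, envelope distributions.

## I. Introduction

The cost of compressing a memoryless source known only to lie in a family $\Lambda$ is the information radius $R_n(\Lambda)$ [2]. It is also the largest amount of information that $n$ letters can carry about their source. On countably infinite alphabets it has been studied in most detail for envelope families [3]–[6].

Silva and Piantanida [1] introduced almost lossless codes that first map each letter to one of $k_n$ cells and then compress the cells without loss. They observed that the first stage may leave the radius asymptotically unchanged, although it reduces an infinite-dimensional family to a finite-dimensional one. They called this a *finite alphabet reduction*. For their exponential envelopes, about $R_n/\log n$ cells are enough. This is the least one could hope for, since a $k$-letter alphabet has radius $O(k\log n)$.

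The definition in [1] applies to every family, but the analysis there covers only envelopes. This suggests a question: *does a small radius force a small reduction, and which structural properties decide how small?*

The closest results concern a fixed, finite number $M$ of sources. Kartowsky and Tal [7] show that $k$ cells lose $O_M(k^{-2/(M-1)})$ of the mutual information of one letter. Bhatt, Nazer, Ordentlich and Polyanskiy [8] bound the multiplicative loss. To retain almost all the information, both bounds need exponentially many cells in $M$, and no bound in terms of the single-letter information alone is possible [8, Prop. 4]. Pensia, Jog and Loh [9] study how quantization affects testing among $M$ sources. Our families are infinite, and we are given only the growth of their radius. To our knowledge this problem has not been considered.

### A. Contributions

For families with $R_n\asymp n^\gamma$, $0<\gamma<1$, Theorem 5 identifies the sequences that are sufficient for every family of a given kind.

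| Kind of family | Necessary and sufficient condition |
|---|---|
| envelope | $k_n/n^\gamma\to\infty$ |
| convex, $\gamma<1/2$ | $\log k_n/n^\gamma\to\infty$ |
| convex, $\gamma\ge1/2$ | $\log\log k_n/n^\gamma\to\infty$ |
| arbitrary | $\log\log k_n/n^\gamma\to\infty$ |

The main result is sufficiency in the second row (Theorem 3). Covering a family by finitely many sources and then quantizing their likelihood ratios gives a doubly exponential size (Theorem 2). Theorem 3 shows that convexity removes one exponential when $\gamma<1/2$. Theorem 4 and Proposition 1 give the matching converses. The first row also corrects the critical size stated in [1] for general summable envelopes (Remark 1).

The proof of Theorem 3 draws on two existing ideas. The first is to control the linear part of a map from Gaussian space into a convex set through the noise operator. This is the K-convexity method [13], which underlies the Milman–Pisier theorem on Gaussian processes indexed by convex sets [12]. The second is to decompose a prior by conditioning on a Gaussian observation that carries little information [14], [15]. To use them for the divergence, we prove a higher integrability property of Bayes prediction in convex families (Lemma 4) and a singular value bound derived from the radius (Lemma 5).

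### B. Organization of the Paper

Section II fixes the setting. Sections III and IV give sufficient sizes, and Section V gives the converses and the characterization. Section VI summarizes. The proofs are in Section VII, with three elementary lemmas proved in the Appendix.

### C. Basic Notation

Logarithms are natural unless a base is shown. The alphabet $\mathcal X$ is countably infinite, and we identify a measure with its mass function. We write $f(\mathcal A)=\sum_{x\in\mathcal A}f(x)$ and $y_+=\max\{y,0\}$. The relation $a_n\asymp b_n$ means that $a_n/b_n$ is eventually bounded away from $0$ and $\infty$. The divergence is $D(\cdot\|\cdot)$, and its scalar form is
$$d(p,q)=p\log(p/q)-p+q\ge0 .$$

## II. Preliminaries

### A. Information Radius and Sufficient Sizes

The information radius of a family $\Lambda$ of distributions on $\mathcal X$ is
$$R_n(\Lambda)=\inf_Q\sup_{\mu\in\Lambda}D(\mu^n\|Q).$$
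For a partition $\pi$ of $\mathcal X$, let $R_n(\Lambda,\pi)$ be the radius of the family induced on the cells. This is $R^+(\Lambda^n,\sigma(\pi))$ in [1]. Put
$$R_n(\Lambda,k)=\sup_{|\pi|\le k}R_n(\Lambda,\pi)\le R_n(\Lambda).$$

**Definition 1** ([1, Sec. VI-B]). A sequence $(k_n)_n$ is *sufficient* for $\Lambda$ if $R_n(\Lambda,k_n)/R_n(\Lambda)\to1$.

All sizes are taken to be at least $3$, so that $\log\log k>0$.

**Definition 2.** A family has *exponent* $\gamma$ if $R_n(\Lambda)\asymp n^\gamma$. It is *convex* if it is a convex set of single-letter distributions. The *envelope family* of $f:\mathcal X\to[0,1]$ is $\Lambda_f=\{\mu:\mu\le f\}$.

Envelope families are convex. Their radius is finite exactly when $f$ is summable [3].

### B. Priors and Quantization Loss

A *prior* $w$ is a finitely supported distribution on $\Lambda$. Let $\mu\sim w$, let $X_1,X_2,\dots$ be i.i.d. with law $\mu$, and set $I_n(w)=I(\mu;X^n)$. The redundancy–capacity theorem [16] states that
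$$R_n(\Lambda)=\sup_wI_n(w),\tag{1}$$
and that the infimum over $Q$ is attained when the radius is finite. The increments
$$I_{j+1}(w)-I_j(w)=\mathbb E\,D\big(\mu\,\|\,\mathbb E[\mu\mid X^j]\big)\tag{2}$$
are non-negative and non-increasing. Thus $j\mapsto I_j(w)$ is non-decreasing and concave, with $I_0=0$.

A *Poisson sample of mean size $s$* has an independent Poisson$(s)$ number of letters. Given $\mu$, its letter counts are independent Poisson variables with means $s\mu(x)$.

**Lemma 1.** Let $w$ be a prior on $\Lambda$.

i) If $W$ is jointly distributed with $\mu$, and $w_W$ is the posterior, then
$$I_n(w)\le I(\mu;W)+\mathbb E\,I_n(w_W).$$

ii) Let $\lambda$ be a distribution dominating every source in the support of $w$, and put $p=\mu/\lambda$. Let $q\ge0$ be a function on $\mathcal X$ that may depend on $\mu$ and is constant on the cells of a fixed partition $\pi$. Then
$$I_n(w)\le R_n(\Lambda,\pi)+n\,\mathbb E\int d(p,q)\,d\lambda .$$

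See Appendix A for the proof.

## III. Sufficient Sizes for Envelope Families

Let $1<f(\mathcal X)<\infty$, and fix a finite set $H$ with $f(H)\ge1\ge f(H^c)$.

**Theorem 1 (Linear size).** Write $R_n=R_n(\Lambda_f)$. For all $n\ge1$ and $k\ge3$,
$$R_n(\Lambda_f,k)\ge R_n-\frac{6R_n^2}{k-2}-\frac{R_n}{2\sqrt n}-|H|\big(1+\log(1+n)\big).$$

The proof is in Section VII-A. The partition keeps the frequent letters separate and groups the rare ones into cells of comparable envelope mass.

**Remark 1.** In [1, Th. 6] and the discussion after it, the critical size of any summable envelope is said to be $u_f^*(n)$, the point where the tail sum of $f$ falls below $1/n$. That argument uses a lower bound which [4] proves for envelopes with non-decreasing hazard rate, and the conclusion fails for general envelopes. For $f(x)=x^{-2}$ we have $u_f^*(n)\sim n$ and $R_n\asymp\sqrt n$. By Lemma 2 below, the tail partition with $\lceil n^{3/4}\rceil$ cells loses only $O(n^{1/4})$, whereas [1, Th. 6 ii)] predicts that the retained fraction tends to zero.

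## IV. Sufficient Sizes for Arbitrary and Convex Families

Without structural assumptions, the size can be bounded through the radius at a longer block-length.

**Theorem 2 (Doubly exponential size).** Let $\Lambda$ be any family, and let $N\ge n$ with $R_N(\Lambda)<\infty$. If $\log k\ge5e^{3R_N(\Lambda)}\log(e(n+2))$, then
$$R_n(\Lambda,k)\ge R_n(\Lambda)-\frac{2n}{N}R_N(\Lambda)-3 .$$

For convex families whose radius grows like a power below $\sqrt n$, far fewer cells are needed.

**Theorem 3 (Exponential size).** Let $0<\gamma<1/2$, $C_0\ge1$ and $\varepsilon>0$. There is $K=K(\gamma,C_0,\varepsilon)$ with the following property. If $\Lambda$ is convex and $R_N(\Lambda)\le C_0N^\gamma$ for all $N\ge1$, then for all $n\ge1$,
$$R_n(\Lambda,k)\ge R_n(\Lambda)-\varepsilon n^\gamma\qquad\text{whenever }\log k\ge Kn^\gamma .$$

Sections VII-B and VII-C contain the proofs.

## V. Necessary Sizes and the Phase Transition

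**Theorem 4 (Hard families).** Fix $0<\gamma<1$ and one of the following cases:

- (a) envelope families, with $\ell(k)=k$;
- (b) convex families and $\gamma<1/2$, with $\ell(k)=\log k$;
- (c) convex families and $\gamma>1/2$, with $\ell(k)=\log\log k$;
- (d) arbitrary families, with $\ell(k)=\log\log k$.

For every $a\ge1$ there is a family $\Lambda$ of that kind and of exponent $\gamma$, consisting of finite-entropy sources, with the following property. For every $\varepsilon>0$, all sufficiently large $n$, and all $k\ge3$,
$$R_n(\Lambda)\ge\frac{an^\gamma}{100},\qquad R_n(\Lambda,k)\le\varepsilon an^\gamma+C_\varepsilon\ell(k).\tag{3}$$
The constant $C_\varepsilon$ depends only on $\varepsilon$ and $\gamma$.

The boundary exponent belongs to the doubly exponential side.

**Proposition 1.** If $\liminf_n(\log\log k_n)/\sqrt n<\infty$, then $(k_n)_n$ is not sufficient for some convex family of exponent $1/2$ consisting of finite-entropy sources.

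Together, these results answer the question of Section I.

**Theorem 5 (Characterization).** Let $0<\gamma<1$. A sequence $(k_n)_n$ is sufficient

i) for every envelope family of exponent $\gamma$ if and only if $k_n/n^\gamma\to\infty$;

ii) for every convex family of exponent $\gamma<1/2$ if and only if $\log k_n/n^\gamma\to\infty$;

iii) for every convex family of exponent $\gamma\ge1/2$ if and only if $\log\log k_n/n^\gamma\to\infty$;

iv) for every family of exponent $\gamma$ if and only if $\log\log k_n/n^\gamma\to\infty$.

The proofs are in Sections VII-D to VII-F.

Comments on Theorem 5:

1. Measured in bits per letter, the three sizes are of order $\log R_n$, $R_n$ and $e^{\Theta(R_n)}$.
2. Below these thresholds the failure is complete. In each case of Theorem 4, a single family satisfies $R_n(\Lambda,k_n)/R_n(\Lambda)\to0$ for every sequence with $\ell(k_n)=o(n^\gamma)$. In the language of [1], every partition scheme of that size has a redundancy gain.
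3. The exponent $1/2$ appears on both sides of the proof. Lemma 5 bounds certain singular values by a sequence that is summable for $\gamma<1/2$. In the converse, the radius of a high-dimensional $\ell_1$-ball grows like $\sqrt n$ over a long range of block-lengths, so that construction requires $\gamma\ge1/2$.

## VI. Summary and Concluding Remarks

Among families of a given exponent in $(0,1)$, the worst-case size of a finite alphabet reduction is linear in the radius for envelopes and doubly exponential in general. Convexity saves exactly one exponential below exponent $1/2$, and nothing from that exponent on.

The partitions depend on the family and on $n$. They preserve the radius, as Definition 1 requires, but need not preserve the information of every prior. The hard families in cases (c) and (d) have finite but unbounded entropies, and we have not determined the thresholds under a uniform entropy bound.

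## VII. Proofs of the Main Results

### A. Theorem 1

*1) Preliminaries.* Let $\mathsf C(z)$ be the capacity of the channel that maps $y\in[0,z]$ to a Poisson$(y)$ variable. The next lemma is a version of the Poisson sampling bounds of [5], [6] that is uniform over partitions. It is proved in Appendix B.

**Lemma 2.** We have $(1-e^{-z})/e\le\mathsf C(z)\le\min\{z/e,\,1+\log(1+z)\}$. For every finite or infinite partition $\pi$,
$$\Big(1-\frac1{2\sqrt n}\Big)R_n(\Lambda_f,\pi)\le\sum_{\mathcal A\in\pi}\mathsf C(nf(\mathcal A)).$$
If $H$ is a cell of $\pi$, then $R_n(\Lambda_f,\pi)\ge\sum_{\mathcal A\in\pi,\,\mathcal A\ne H}\mathsf C(nf(\mathcal A))$.

*2) Proof of Theorem 1.* Let $S_n=\sum_{x\notin H}\mathsf C(nf(x))$. By Lemma 2,
$$R_n\ge S_n\ge R_n-\frac{R_n}{2\sqrt n}-|H|(1+\log(1+n)).\tag{4}$$
Put $\delta=6R_n/(k-2)$. We may assume $\delta<1$, since otherwise the claim is trivial.

Make $H$ one cell, and make each $x\notin H$ with $nf(x)\ge\delta$ a cell. Collect the other letters in order, closing a cell $\mathcal A$ as soon as $nf(\mathcal A)\ge\delta$. Finitely many cells are closed, and the leftover letters form a last cell. Each grouped cell has $nf(\mathcal A)\le2\delta$, so
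$$\mathsf C(nf(\mathcal A))\ge(1-\delta)\frac{nf(\mathcal A)}e\ge(1-\delta)\sum_{x\in\mathcal A}\mathsf C(nf(x)).$$
Hence $R_n(\Lambda_f,\pi)\ge(1-\delta)S_n\ge S_n-\delta R_n$.

All cells except $H$ and the last have $\mathsf C(nf(\mathcal A))\ge\delta/6$, and these terms sum to at most $R_n$. Therefore $|\pi|\le2+6R_n/\delta=k$. The claim follows from (4). ∎

### B. Theorem 2

Write $R=R_N(\Lambda)$, and let $Q$ attain it. Following Yang and Barron [17], define for $v\in\mathcal X^N$
$$\nu_v=\frac1N\sum_{i=1}^NQ(\,\cdot\mid v^{i-1}).$$
Convexity and the chain rule give $\mathbb E_{V\sim\mu^N}D(\mu\|\nu_V)\le R/N$ for every $\mu\in\Lambda$. So the set $B_\mu=\{v:D(\mu\|\nu_v)\le2R/N\}$ has $\mu^N(B_\mu)\ge1/2$. Data processing gives $R\ge\frac12\log(1/Q(B_\mu))-\log2$, that is, $Q(B_\mu)\ge e^{-2R}/4$.

Fix a prior $w$, and draw $M=\lceil4e^{3R}\rceil$ independent points from $Q$. They all miss a given $B_\mu$ with probability at most $\exp(-e^R)\le e^{-R}$. Thus there are distributions $\nu_1,\dots,\nu_M$ such that, outside a set of prior mass at most $e^{-R}$, each $\mu$ is *covered*: $D(\mu\|\nu_i)\le2R/N$ for some $i$. Let $w'$ be the prior conditioned on being covered. Lemma 1 i), applied to the indicator of this event, gives
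$$I_n(w)\le\log2+e^{-R}R+I_n(w')\le I_n(w')+2 .$$

Let $\lambda=M^{-1}\sum_i\nu_i$ and $g_i=n^{-1}\lceil n\nu_i/\lambda\rceil$, with $g_i=0$ where $\lambda=0$. Partition $\mathcal X$ by the value of $(g_1,\dots,g_M)$. The non-negative integers $ng_i$ sum to at most $(n+1)M$. So the number of cells is at most
$$\binom{(n+2)M}{M}\le(e(n+2))^M\le k .$$
If $\nu_i$ covers $\mu$, then $\int d(\mu/\lambda,g_i)\,d\lambda\le D(\mu\|\nu_i)+1/n$. Lemma 1 ii) yields $I_n(w')\le R_n(\Lambda,k)+2nR/N+1$. Now apply (1). ∎

### C. Theorem 3

*1) Preliminaries.* By (1), it is enough to bound $I_n(w)$ for every prior. Merging all letters beyond a large index changes $I_n(w)$ arbitrarily little. It also preserves convexity and the bound on $R_N$, and does not increase $R_n(\Lambda,k)$. We may therefore assume that the alphabet is finite. No constant below depends on its size. Put
$$r=n^\gamma,\qquad\beta=r/n .$$

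We measure likelihood ratios with the even convex function
$$\psi(y)=\begin{cases}y^2,&|y|\le1,\\ \frac43|y|^{3/2}-\frac13,&|y|>1 .\end{cases}$$
The ratio $\psi(y)/y^2$ is non-increasing in $|y|$. Hence
$$\min\{y^2,|y|^{3/2}\}\le\psi(y)\le y^2,\qquad\psi(y+z)\le2\psi(y)+2\psi(z).\tag{5}$$

**Lemma 3.** For $0<\eta\le1/2$ there is $C_\eta$ such that, for all $p\ge0$ and $g\in\mathbb R$,
$$\psi(p-1)\le16\,d(p,1)+16\sum_{T\ge1}T^{-1/2}(p-4T)_+,\tag{6}$$
$$d(p,1)\le\eta\,\psi(p-1)+C_\eta,\tag{7}$$
$$d(p,\max\{g,\eta\})\le4\eta\,\psi(p-1)+\psi(p-g)/\eta.\tag{8}$$

See Appendix C for the proof.

We will condition the prior twice, each time at an information cost that is a small multiple of $r$. The first conditioning puts the sources near one distribution $\lambda$. The second puts their densities near a subspace of dimension $O(r)$. That subspace is then quantized with $O(1)$ bits per dimension.

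*2) Localization.*

**Lemma 4.** For every prior on $\Lambda$ and every $t>0$, there are a random variable $V$ and a distribution $\lambda$, determined by $V$, such that
$$I(\mu;V)\le2C_0t^\gamma,\qquad\mathbb E[\mu\mid V]\le2\lambda,\qquad\mathbb E\int\psi(\mu/\lambda-1)\,d\lambda\le C_1t^{\gamma-1}.$$
Here $C_1\ge1$ depends only on $\gamma$ and $C_0$.

*Proof.* We first bound the error of Bayes prediction. By (2) and concavity, its expected divergence after $j$ letters is at most $I_{j+1}/(j+1)\le C_0(j+1)^{\gamma-1}$. A Poisson$(s)$ variable $J$ has $\mathbb E(J+1)^{-1}\le1/s$. Moreover, the conditional mean minimizes the expected divergence, so further conditioning cannot increase it. By Jensen's inequality,
$$\mathbb E\,D\big(\mu\,\|\,\mathbb E[\mu\mid V']\big)\le C_0s^{\gamma-1}\tag{9}$$
for every prior on $\Lambda$, whenever $V'$ determines the counts of a Poisson sample of mean size $s$.

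Let $V=(V_1,V_2)$ be two Poisson samples of mean size $t$, independent given $\mu$. Then $I(\mu;V)\le C_0(2t)^\gamma$, again by Jensen's inequality. Define
$$\nu_1=\mathbb E[\mu\mid V_1],\qquad\nu_2=\mathbb E[\mu\mid V],\qquad\lambda=\tfrac12(\nu_1+\nu_2),\qquad p=\mu/\lambda .$$
Clearly $\nu_2\le2\lambda$. By (9) and convexity of the divergence,
$$\mathbb E\int d(p,1)\,d\lambda=\mathbb E\,D(\mu\|\lambda)\le C_0t^{\gamma-1}.\tag{10}$$

To control large values of $p$, fix an integer $T\ge1$ and condition on $V_1$. Take $T$ independent copies $(\mu_j,V_{2,j},\nu_{2,j})$ of $(\mu,V_2,\nu_2)$, and put
$$\mu^*=\frac1T\sum_j\mu_j,\qquad\nu^*=\frac1T\sum_j\nu_{2,j}.$$
Since $\Lambda$ is convex, $\mu^*\in\Lambda$. The pooled counts of the $V_{2,j}$ are those of a Poisson sample of mean size $Tt$ from $\mu^*$. Also, $\nu^*$ is the conditional mean of $\mu^*$ given all the $V_{2,j}$. So (9) gives $\mathbb E\,D(\mu^*\|\nu^*)\le C_0(Tt)^{\gamma-1}$.

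In the other direction, $d(y,z)\ge y-(e-1)z$, and so $d(y,z)\ge(y-2z)_+$. For $c\ge0$, the map $y\mapsto(y-c)_+$ is superadditive on $[0,\infty)$. Therefore
$$D(\mu^*\|\nu^*)\ge\frac1T\sum_j\sum_x\Big(\mu_j(x)-2\sum_i\nu_{2,i}(x)\Big)_+ .$$
In the $j$th term, apply Jensen's inequality to the copies $i\ne j$, each of which has mean $\nu_1$. Since $2\nu_2+2(T-1)\nu_1\le4T\lambda$, averaging over $V_1$ gives
$$\mathbb E\int(p-4T)_+\,d\lambda\le C_0(Tt)^{\gamma-1}.\tag{11}$$
Insert (10) and (11) in (6). The series $\sum_TT^{\gamma-3/2}$ converges, which proves the lemma. ∎

For $A\ge1$, call a prior *$A$-localized* if, for some fixed distribution $\lambda$ and with $p=\mu/\lambda$,
$$\mathbb E\mu\le2\lambda,\qquad\mathbb E\int\psi(p-1)\,d\lambda\le A\beta.\tag{12}$$

*3) Dimension reduction.* Fix an $A$-localized prior $w$ and a number $L\ge1$. Letters with $\lambda(x)=0$ never occur and can be added to any cell, so we ignore them. Let
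$$b(x)=\mathbb E\,\psi(p(x)-1),\qquad S=\{x:b(x)\le L\}.$$
Then $\lambda(S^c)\le A\beta/L$. Let $\mathcal H=L^2(S,\lambda)$, and let $u\in\mathcal H$ be the restriction of $p-1$ to $S$.

By a *coupling* we mean a pair $(\mu',Z)$ in which $\mu'\sim w$ and $Z$ is standard Gaussian in $\mathcal H$. Write $u'$ for the vector associated with $\mu'$. A coupling defines an operator on $\mathcal H$ by
$$\Gamma z=\mathbb E[u'\langle Z,z\rangle].$$
Let $s_1\ge s_2\ge\cdots$ be its singular values, continued by zeros. Put $\kappa=\frac12+\frac1{4\gamma}$, and note that $\kappa>1$.

**Lemma 5.** There is $C_2=C_2(\gamma,C_0,A,L)$ such that, for every coupling and every integer $M\ge r$,
$$s_M\le C_2\,n^{-1/2}(M/r)^{-\kappa}.$$

*Proof.* We estimate the Gaussian vector $\Gamma Z$ from samples of sources in $\Lambda$, and compare the accuracy with the information those samples can carry.

Let $F(z)=\mathbb E[u'\mid Z=z]$, and let $F=\sum_{i\ge0}F_i$ be its Hermite expansion by degree. Then $F_1(z)=\Gamma z$. The Ornstein–Uhlenbeck operator is
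$$U_\rho F(z)=\mathbb E\,F\big(\rho z+\sqrt{1-\rho^2}\,Z'\big)=\sum_i\rho^iF_i(z),$$
where $Z'$ is standard Gaussian. Nelson's inequality [18] states that $\|U_\rho g\|_2\le\|g\|_q$ for scalar $g$, when $1<q\le2$ and $\rho^2\le q-1$.

Fix $x\in S$, and split $u'(x)$ according to whether $|u'(x)|\le1$. By (5), the first part has $L^2$ norm at most $b(x)^{1/2}$, and the second has $L^{3/2}$ norm at most $b(x)^{2/3}$. Conditional expectation contracts both norms. Using Nelson's inequality with $q=3/2$ for the second part, we get
$$\mathbb E\|U_{1/2}F(Z)\|^2\le\int_S(2b+2b^{4/3})\,d\lambda\le4LA\beta.\tag{13}$$

Let $J=\lceil\kappa/(\kappa-1)\rceil$. Choose $c_0,\dots,c_J$ solving the Vandermonde system $\sum_lc_ll^i=\mathbf 1\{i=1\}$ for $0\le i\le J$. For $0<h\le1/(2J)$, the function $h^{-1}\sum_lc_lU_{lh}F-F_1$ has no component of degree at most $J$. For $i>J$, the coefficient of $F_i$ has modulus at most $h^{-1}\|c\|_1(2Jh)^{J+1}2^{-i}$. By orthogonality and (13),
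$$\Big(\mathbb E\Big\|\Gamma Z-\frac1h\sum_{l=0}^Jc_lU_{lh}F(Z)\Big\|^2\Big)^{1/2}\le Ch^J\sqrt\beta.\tag{14}$$
In this proof, $C$ denotes constants that depend only on $\gamma,C_0,A,L$.

Let $\mu_l(z)$ be the result of applying $U_{lh}$ to $z\mapsto\mathbb E[\mu'\mid Z=z]$. It is a convex combination of the sources in the support of $w$, so $\mu_l(z)\in\Lambda$. Its density on $S$ is $1+U_{lh}F(z)$, and $\mathbb E\mu_l(Z)\le2\lambda$. Given $Z$, draw $N=\lceil M^{1/\gamma}\rceil$ independent letters from each of $\mu_0(Z),\dots,\mu_J(Z)$. Then
$$I(Z;\text{all these letters})\le(J+1)R_N(\Lambda)\le2(J+1)C_0M.\tag{15}$$

We may assume $s_M>0$. Let $\varphi_1,\dots,\varphi_M$ be the leading left singular vectors of $\Gamma$, extended by zero outside $S$. The variables $G_j=\langle\Gamma Z,\varphi_j\rangle$ are independent centered Gaussians with variances $s_j^2\ge s_M^2$.

Take the mean of $\varphi_j$ over the $l$th sample and subtract $\int\varphi_j\,d\lambda$. Given $Z$, this is an unbiased estimate of $\langle U_{lh}F(Z),\varphi_j\rangle$. Its mean squared error is at most
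$$\frac1N\,\mathbb E\int\varphi_j^2\,d\mu_l(Z)\le\frac2N .$$
Combine these estimates with weights $c_l/h$. By (14), we obtain an estimate $\hat G$ of $G=(G_1,\dots,G_M)$ with
$$\Delta:=(\mathbb E|G-\hat G|^2)^{1/2}\le C\big(h^{-1}\sqrt{M/N}+h^J\sqrt\beta\big).$$
The Shannon lower bound gives $I(G;\hat G)\ge\frac M2\log(Ms_M^2/\Delta^2)$. With (15), this implies $s_M\le C\Delta/\sqrt M$.

Put $\tau=M/r\ge1$. We have $N\ge n\tau^{1/\gamma}$, $\beta/M\le1/n$ and $1/(2\gamma)=2\kappa-1$. Hence
$$s_M\le Cn^{-1/2}\big(h^{-1}\tau^{1-2\kappa}+h^J\big).$$
The choice $h=\tau^{1-\kappa}/(2J)$ makes both terms in parentheses $O(\tau^{-\kappa})$. ∎

**Lemma 6.** For each $\zeta>0$ there is $K_0=K_0(\gamma,C_0,A,L,\zeta)$ with the following property. There are a random variable $W$ and subspaces $\mathcal E_W\subset\mathcal H$ of dimension at most $K_0r$ such that the orthogonal projection $v$ of $u$ onto $\mathcal E_W$ satisfies
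$$I(\mu;W)\le\zeta r,\qquad\mathbb E\|u-v\|^2\le4\zeta\beta .$$

*Proof.* Since $\kappa>1$, Lemma 5 gives a constant $\tau_0\ge1$ such that, with $m=\lceil\tau_0r\rceil$, every coupling satisfies
$$\sum_{M>m}s_M\le\omega:=\zeta r/\sqrt n .$$
Let $\mathcal B$ be the compact convex set of self-adjoint operators $B$ with $0\preceq B\preceq \mathrm{Id}$ and $\operatorname{tr}(\mathrm{Id}-B)\le m$. For each $\Gamma$, some $B\in\mathcal B$ has $\operatorname{tr}(B\Gamma)\le\omega$: take the projection onto the orthogonal complement of the $m$ leading left singular vectors, or $B=0$ if $\dim\mathcal H\le m$. The operators $\Gamma$ form a bounded convex set, because couplings can be mixed. By the minimax theorem, a single $B\in\mathcal B$ satisfies
$$\mathbb E\langle Bu',Z\rangle=\operatorname{tr}(B\Gamma)\le\omega\quad\text{for every coupling.}\tag{16}$$

Now take $Z$ independent of $\mu$. For $s>0$, let
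$$W_s=\sqrt s\,Bu+Z,\qquad\mathrm{mmse}(s)=\mathbb E\|Bu-\mathbb E[Bu\mid W_s]\|^2 .$$
Draw $\mu'$ from the posterior given $W_s$, using fresh randomness. Then $(\mu',Z)$ is a coupling. The Jacobian of $y\mapsto\mathbb E[Bu\mid W_s=y]$ is $\sqrt s\operatorname{Cov}(Bu\mid W_s=y)$. So Gaussian integration by parts and (16) give
$$\sqrt s\,\mathrm{mmse}(s)=\mathbb E\big\langle\mathbb E[Bu\mid W_s],Z\big\rangle=\mathbb E\langle Bu',Z\rangle\le\omega .$$
Set $W=W_n$. The identity of Guo, Shamai and Verdú [19] reads $I(\mu;W)=\frac12\int_0^n\mathrm{mmse}(s)\,ds$. Thus $I(\mu;W)\le\omega\sqrt n=\zeta r$. Also $\mathrm{mmse}(n)\le\zeta\beta$.

Let $\mathcal E$ be spanned by the eigenvectors of $B$ with eigenvalue below $1/2$. Its dimension is at most $2m$, and $\operatorname{dist}(y,\mathcal E)\le2\|By\|$ for all $y$. Apply this to $y=u-\mathbb E[u\mid W]$, and let $\mathcal E_W$ be spanned by $\mathcal E$ and $\mathbb E[u\mid W]$. ∎

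*4) Quantization.* As in [8], we separate the letters into geometric levels.

**Lemma 7.** Let $v$ be a random element with finitely many values in a fixed $m$-dimensional space of functions on $S$, and let $0<\zeta\le1$. The set $\{x\in S:\mathbb E\psi(v(x))\le L\}$ has a partition into at most $(2+\log_2(Ln))(3/\zeta)^m$ cells with the following property. There is a function $\hat v$, determined by $v$ and constant on cells, such that on this set
$$\mathbb E\,\psi(v(x)-\hat v(x))\le\zeta\big(2\,\mathbb E\,\psi(v(x))+1/n\big).$$

*Proof.* In a basis of the space, write $v(x)=\alpha\cdot\xi(x)$, where $\alpha\in\mathbb R^m$ is random and $\xi:S\to\mathbb R^m$ is fixed. The function $\Psi(y)=\mathbb E\psi(\alpha\cdot y)$ is even and convex, with $\Psi(0)=0$.

For $0\le j\le j_*=\lceil\log_2(Ln)\rceil$, the set $\mathcal K_j=\{\Psi\le2^{-j}L\}$ is the unit ball of a seminorm. By the usual volume argument, it is covered by at most $(3/\zeta)^m$ translates of $\zeta\mathcal K_j$. For each $x$, take the largest $j\le j_*$ with $\xi(x)\in\mathcal K_j$. Let $\hat\xi(x)$ be the center of a translate of $\zeta\mathcal K_j$ that contains $\xi(x)$. By convexity and the choice of $j$,
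$$\Psi(\xi(x)-\hat\xi(x))\le\zeta2^{-j}L\le\zeta\big(2\Psi(\xi(x))+1/n\big).$$
Partition by the value of $\hat\xi$, and set $\hat v=\alpha\cdot\hat\xi$. ∎

*5) Proof of Theorem 3.* Assume $\varepsilon\le1$. We first treat an $A$-localized prior $w$. Let $\eta\le1/2$, $L\ge1$ and $\zeta\le1/8$ be positive constants to be chosen, and take $W$ and $v$ from Lemma 6. By (5) and (12),
$$\mathbb E\int_S\psi(v)\,d\lambda\le2A\beta+8\zeta\beta\le3A\beta .$$
Therefore the set $S_W=\{x\in S:\mathbb E[\psi(v(x))\mid W]\le L\}$ satisfies
$$\mathbb E\,\lambda(S_W^c)\le4A\beta/L.\tag{17}$$

For each value of $W$, apply Lemma 7 to the conditional law of $v$, and add $S_W^c$ as one more cell. The number of cells is at most
$$1+(2+\log_2(Ln))(3/\zeta)^{K_0r}\le e^{Kr},$$
where $K$ depends only on $\gamma,L,\zeta,K_0$. By (5),
$$\mathbb E\int_{S_W}\psi(u-\hat v)\,d\lambda\le8\zeta\beta+2\zeta(6A\beta+1/n)\le22A\zeta\beta.\tag{18}$$

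Define $q=\max\{1+\hat v,\eta\}$ on $S_W$ and $q=1$ elsewhere. Use (8) on $S_W$ and (7) on its complement. With (12), (17) and (18), this gives
$$\mathbb E\int d(p,q)\,d\lambda\le A\beta\Big(4\eta+\frac{4C_\eta}L+\frac{22\zeta}\eta\Big).$$
Apply Lemma 1 i) with $W$, and Lemma 1 ii) to each posterior. For $\log k\ge Kr$,
$$I_n(w)\le R_n(\Lambda,k)+\zeta r+Ar\Big(4\eta+\frac{4C_\eta}L+\frac{22\zeta}\eta\Big).$$
Choose $\eta$ small, then $L$ large, then $\zeta$ small, depending only on $A$ and $\varepsilon$. We obtain
$$I_n(w)\le R_n(\Lambda,k)+\varepsilon r\quad\text{for every $A$-localized prior,}\tag{19}$$
with $K=K(\gamma,C_0,A,\varepsilon)$.

For an arbitrary prior, apply Lemma 4 with $t=\varepsilon^{1/\gamma}n$, and put $A=C_1\varepsilon^{-1/\gamma}$. Then $I(\mu;V)\le2C_0\varepsilon r$. By Markov's inequality, $w_V$ is $A$-localized with probability at least $1-\varepsilon$. Otherwise $I_n(w_V)\le C_0r$. Lemma 1 i) and (19) give
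$$I_n(w)\le R_n(\Lambda,k)+(3C_0+1)\varepsilon r .$$
Rescaling $\varepsilon$ completes the proof. ∎

### D. Theorem 4

*1) Case (a).* Take $f(x)=\min\{1,(a/x)^{1/\gamma}\}$ on the positive integers. Every source in $\Lambda_f$ has finite entropy. Each $x\le an^\gamma$ has $nf(x)\ge1$, so Lemma 2 gives $R_n\ge(\lfloor an^\gamma\rfloor-|H|)/5$.

The function $\sigma(z)=\min\{z,z^{\gamma/2}\}$ is increasing, concave and subadditive. So every partition satisfies
$$\sum_{\mathcal A\in\pi}\sigma(nf(\mathcal A))\le\sum_x\sigma(nf(x))\le an^\gamma\int_0^\infty\min\{y^{-1/\gamma},y^{-1/2}\}\,dy ,$$
and the integral is finite. Since $\mathsf C$ is bounded by a multiple of $\sigma$, Lemma 2 gives $R_n=O(n^\gamma)$. For every $\delta>0$ we also have $\mathsf C\le\delta\sigma+C_\delta$, with $C_\delta$ depending only on $\delta$ and $\gamma$. This gives (3).

*2) Construction for cases (b)–(d).* We use biased coordinates on a hypercube, a standard source of lower bounds under communication constraints [10], [11], and repeat them at every scale.

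Let $B_1^M$ be the unit $\ell_1$-ball of $\mathbb R^M$. For $\theta\in B_1^M$, define
$$\rho_\theta(x)=2^{-M}\big(1+\tfrac12\,\theta\cdot x\big),\qquad x\in\{-1,1\}^M .$$
Put $m_j=2^j$ and $n_j=(m_j/a)^{1/\gamma}$, and choose the remaining parameters as follows.

| Case | $M_j$ | $\Theta_j\subset B_1^{M_j}$ | $\omega_j$ |
|---|---|---|---|
| (b) | $m_j$ | $[-1/m_j,1/m_j]^{m_j}$ | $m_j^2/n_j$ |
| (c) | $2^{m_j}$ | $B_1^{M_j}$ | $m_j/n_j$ |
| (d) | $2^{m_j}$ | $\{e_1,\dots,e_{M_j}\}$ | $m_j/n_j$ |

The weights $\omega_j$ decrease geometrically. Start at an index large enough that they sum to at most $1$.

The alphabet consists of disjoint blocks $\{-1,1\}^{M_j}$ and one extra letter. A source in $\Lambda$ equals $t_j\omega_j\rho_{\theta_j}$ on block $j$ and puts its remaining mass on the extra letter. Here $\theta_j\in\Theta_j$ and $t_j\in[0,1]$, and only finitely many $t_j$ are nonzero. Every source has finite support, and $\Lambda$ is convex in cases (b) and (c).

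*3) Lower bound on the radius.* Let $n\ge n_j$. Take $t_j=1$ and all other $t_i=0$. The set $\Theta_j$ contains at least $e^{m_j/8}$ points whose pairwise distances satisfy $n\omega_j|\theta-\theta'|^2\ge m_j$. In cases (c) and (d), use the unit vectors. In case (b), the Gilbert–Varshamov bound provides that many vertices differing pairwise in at least $m_j/4$ coordinates.

Since $2^M\rho_\theta\le3/2$, two of the corresponding sources satisfy
$$\sum_x\big(\sqrt{\mu(x)}-\sqrt{\mu'(x)}\big)^2\ge\omega_j|\theta-\theta'|^2/24 .$$
Their $n$-letter affinity is thus at most $e^{-m_j/48}$. The cutoff rate bound [20, Ch. 5] states that $I_n(w)\ge-\log\sum_{x^n}\big(\mathbb E\sqrt{\mu^n(x^n)}\big)^2$. For the uniform prior on these sources, it gives
$$R_n(\Lambda)\ge-\log\big(e^{-m_j/8}+e^{-m_j/48}\big)\ge m_j/48-\log2.\tag{20}$$
If $n_j\le n<n_{j+1}$, then $m_j\ge an^\gamma/2$. This proves the first inequality in (3).

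*4) A covering bound.* Fix a partition $\pi$ with at most $k$ cells. For $x$ uniform on block $j$, let $\bar x$ be its conditional mean given its cell $Y$, and put $G_j=\mathbb E[\bar x\bar x^{\mathsf T}]$. Then $0\preceq G_j\preceq\mathrm{Id}$. Pinsker's inequality and the independence of the coordinates give
$$\operatorname{tr}G_j\le2\sum_iI(x_i;Y)\le2\log k.\tag{21}$$
Write $|y|_G^2=y^{\mathsf T}Gy$. Since $2^M\rho_{\theta'}\ge1/2$, the divergence between the quantized versions of $\rho_\theta$ and $\rho_{\theta'}$ is at most their $\chi^2$-divergence, hence at most $|\theta-\theta'|_{G_j}^2$.

Define the *cost* of a finite set $\mathcal N_j\subset B_1^{M_j}$ by
$$\mathrm{cost}_j=\log|\mathcal N_j|+n\omega_j\sup_{\theta\in\Theta_j}\min_{\theta'\in\mathcal N_j}|\theta-\theta'|_{G_j}^2 .$$
We claim that, uniformly in $\pi$ and in the sets $\mathcal N_j$,
$$R_n(\Lambda,\pi)\le\sum_j\mathrm{cost}_j+O(\log^2n).\tag{22}$$
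To see this, fix a prior and reveal the block of each letter. The block labels carry information only through their counts. The count of block $j$ has mean at most $z=n\omega_j$, so its entropy is at most $\min\{1+\log(1+z),2\sqrt z\}$. These entropies sum to $O(\log^2n)$. Given the labels, compare the cells observed in block $j$ with the uniform mixture of the i.i.d. laws indexed by $\mathcal N_j$. The expected divergence is at most $\mathrm{cost}_j$, which proves (22). With $G_j=\mathrm{Id}$, the same argument bounds $R_n(\Lambda)$.

*5) Costs that do not use the partition.* Put $y_j=n/n_j$, and drop the index $j$. The set $\mathcal N=\{0\}$ has cost at most $my$. For $y\ge1$ there are better choices.

- In case (b), a grid with $\lceil\sqrt y\rceil$ points per axis has cost at most $m(2+\log y)$.
- In case (c), we use Maurey's sampling argument. Each $\theta\in B_1^M$ is the mean of a random vector in $\{0,\pm e_1,\dots,\pm e_M\}$. It is therefore within squared distance $1/q$ of an average of $q$ such vectors. Taking all these averages, with $q=\lceil\sqrt y\rceil$, gives cost at most $5m\sqrt y$.
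- In case (d), the set $\Theta$ itself has cost at most $m$.

Now $m_j=an^\gamma y_j^{-\gamma}$, and the $y_j$ form a geometric sequence. In each case, our bound on $\mathrm{cost}_j/(an^\gamma)$ decays like a power of $y_j$ both at $0$ and at $\infty$. Case (c) uses $\gamma>1/2$ here. Hence $R_n(\Lambda)=O(n^\gamma)$. Moreover, there is $y_*=y_*(\varepsilon,\gamma)\ge1$ such that the blocks with $y_j\notin[1/y_*,y_*]$ have total cost at most $\varepsilon an^\gamma/3$.

*6) Costs that use the partition.* We show that for $0<\delta<1$, every block admits a set with
$$\mathrm{cost}\le C_\delta\,\ell(k)+5\delta my,\tag{23}$$
where $C_\delta$ depends only on $\delta$.

In case (b), let $P$ project onto the eigenvectors of $G$ with eigenvalue above $\delta$. By (21), its rank is at most $2\delta^{-1}\log k$. The set $\Theta$ lies in the Euclidean ball of radius $m^{-1/2}$. So there is $\mathcal N\subset\Theta$, of size at most $(3/\sqrt\delta)^{\operatorname{rank}P}$, such that every $\theta\in\Theta$ has some $\theta'\in\mathcal N$ with $|P(\theta-\theta')|^2\le\delta/m$. Then $|\theta-\theta'|_G^2\le\delta/m+4\delta/m$, which gives (23).

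In cases (c) and (d), at most $2\delta^{-1}\log k$ indices have $G_{ii}>\delta$. By the triangle inequality, the part of $\theta$ on the other indices has $G$-seminorm at most $\sqrt\delta$. Apply Maurey's argument on the indices with $G_{ii}>\delta$, taking $q=\lceil1/\delta\rceil$. This gives $|\theta-\theta'|_G^2\le4\delta$ and $\log|\mathcal N|\le q\log(1+4\delta^{-1}\log k)$, which proves (23).

Use (23) for the blocks with $y_j\in[1/y_*,y_*]$. There are at most $1+2\log_2y_*$ of them, and each has $m_jy_j\le y_*an^\gamma$. For small $\delta=\delta(\varepsilon,\gamma)$, their total cost is at most $\varepsilon an^\gamma/3+C_\varepsilon\ell(k)$. With (22), this proves (3) for large $n$. ∎

### E. Proposition 1

Choose $B$ such that $\log\log k_n\le B\sqrt n$ for infinitely many $n$. Fix $a\ge1$. We use construction (c) with sparser scales. Take $n_1<n_2<\cdots$ among these values of $n$, with
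$$m_j=\lceil a\sqrt{n_j}\rceil,\qquad M_j=2^{m_j},\qquad\omega_j=m_j/n_j,\qquad n_1\ge16a^2,\qquad n_{j+1}\ge M_j^4 .$$
Then $n_{j+1}\ge4n_j$, so $\sum_{i\ge j}\omega_i\le4a/\sqrt{n_j}\le1$. The bounds (20), (22) and (23) still apply.

Let $n_j\le n<n_{j+1}$. We bound three groups of costs.

- For $i<j$, use a Euclidean $n^{-1/2}$-net of $B_1^{M_i}$, of size at most $(3\sqrt n)^{M_i}$. Since $\sum_{i<j}M_i\le2n^{1/4}$, these blocks cost $o(\sqrt n)$ in total.
- Block $j$ costs at most $5m_j\sqrt{y_j}\le10a\sqrt n$.
- For $i>j$, use $\{0\}$. These blocks cost at most $4an/\sqrt{n_{j+1}}$ in total.

Thus $R_n(\Lambda)=O(\sqrt n)$. At $n=n_j$ the last group also costs $o(\sqrt n)$. Using (20), and (23) for block $j$, we get along this subsequence
$$R_n(\Lambda)\ge\frac{a\sqrt n}{48}-\log2,\qquad R_n(\Lambda,k_n)\le\big(10\delta a+C_\delta B+o(1)\big)\sqrt n.\tag{24}$$

To make the radius of order $\sqrt n$ at every block-length, let $\Lambda^0$ be the envelope family of $x^{-2}$ on a disjoint alphabet. By case (a), it has exponent $1/2$, and in particular $R_n(\Lambda^0)\le C'\sqrt n$. The family
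$$\Lambda'=\{\tfrac12\mu+\tfrac12\mu^0:\mu\in\Lambda,\ \mu^0\in\Lambda^0\}$$
is convex, and its sources have finite entropy.

A sample from $\Lambda'$ can be simulated from $n$ letters of each component. So
$$R_n(\Lambda')\le R_n(\Lambda)+R_n(\Lambda^0),\qquad R_n(\Lambda',k)\le R_n(\Lambda,k)+R_n(\Lambda^0).$$
It also contains a Binomial$(n,1/2)$ number of letters from each component. Since $I_i\ge(i/n)I_n$ for $i\le n$,
$$R_n(\Lambda')\ge\tfrac12\max\{R_n(\Lambda),R_n(\Lambda^0)\}.$$
Hence $\Lambda'$ has exponent $1/2$. By (24),
$$\liminf_n\frac{R_n(\Lambda',k_n)}{R_n(\Lambda')}\le96\Big(10\delta+\frac{C_\delta B+C'}a\Big).$$
This is less than $1$ if $\delta$ is chosen small and then $a$ large. ∎

### F. Theorem 5

A family of exponent $\gamma$ satisfies $R_N\le C_0N^\gamma$ for all $N\ge1$ and some $C_0\ge1$. If it is an envelope family, then $1<f(\mathcal X)<\infty$. Sufficiency in i) and ii) therefore follows from Theorems 1 and 3.

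For iii) and iv), apply Theorem 2 with $N=Tn$, for a fixed integer $T$. Its size condition holds for large $n$, and the loss is at most $2C_0T^{\gamma-1}n^\gamma+3$. Letting $T\to\infty$ proves sufficiency.

For necessity, suppose that $\ell(k_n)\le Bn^\gamma$ infinitely often. In Theorem 4, take $\varepsilon=1/400$ and $a=\max\{1,400C_\varepsilon B\}$. Then (3) gives $R_n(\Lambda,k_n)\le R_n(\Lambda)/2$ infinitely often. The one remaining case, convex families with $\gamma=1/2$, is Proposition 1. ∎

## Appendix: Supporting Results

### A. Proof of Lemma 1

For i), draw $X^n$ independently of $W$ given $\mu$. The chain rule gives $I(\mu;X^n)\le I(\mu;W)+I(\mu;X^n\mid W)$.

For ii), let $Y_i$ be the cell of $X_i$, and let $\bar p$ be the $\lambda$-average of $p$ on each cell. We have $I(\mu;Y^n)\le R_n(\Lambda,\pi)$. Comparing the law of $X^n$ given $(\mu,Y^n)$ with $\prod_i\lambda(\cdot\mid Y_i)$ gives
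$$I(\mu;X^n\mid Y^n)\le n\,\mathbb E\int p\log(p/\bar p)\,d\lambda=n\,\mathbb E\int d(p,\bar p)\,d\lambda .$$
Finally, $\int d(p,q)\,d\lambda=\int d(p,\bar p)\,d\lambda+\int d(\bar p,q)\,d\lambda$, and the last term is non-negative. ∎

### B. Proof of Lemma 2

For $y\le z$, the divergence of Poisson$(y)$ from Poisson$(z/e)$ equals $y\log(y/z)+z/e\le z/e$. A non-negative integer variable with mean at most $z$ has entropy at most $\log(1+z)+z\log(1+1/z)\le1+\log(1+z)$. These facts give the upper bounds on $\mathsf C$.

For the lower bound, send $z$ with probability $1/e$ and $0$ otherwise. A nonzero output has probability $(1-e^{-z})/e$. It identifies the input, so its posterior is at divergence $1$ from the prior.

Let $J$ be Poisson$(n)$. Concavity and monotonicity of $I_j$, together with $\mathbb E(n-J)_+\le\sqrt n/2$, give
$$\Big(1-\frac1{2\sqrt n}\Big)I_n\le\mathbb E\,I_J\le I_n .$$
Apply this to the quantized family. The middle term is the information in the cell counts, which are the outputs of parallel Poisson channels with inputs $n\mu(\mathcal A)\le nf(\mathcal A)$. It is therefore at most the sum of their capacities.

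If $H$ is a cell, any masses $\mu(\mathcal A)\in[0,f(\mathcal A)]$ on the other cells extend to a source in $\Lambda_f$, because $f(H^c)\le1\le f(H)$. Taking independent inputs on finitely many of these cells, and then a supremum, proves the lower bound. ∎

### C. Proof of Lemma 3

For $p\le8$ we have $d(p,1)\ge(p-1)^2/16$, because the second derivative is $1/p$. For $p>8$,
$$\sum_{T\le p/8}T^{-1/2}(p-4T)\ge\frac p2\sqrt{\lfloor p/8\rfloor}\ge\frac{p^{3/2}}8,\qquad\psi(p-1)\le\frac43p^{3/2}.$$
This proves (6). Inequality (7) holds because $d(p,1)/\psi(p-1)\to0$ as $p\to\infty$.

For (8), put $q=\max\{g,\eta\}$ and consider three cases.

- If $|p-q|\le1$, then $d(p,q)\le(p-q)^2/q$.
- If $q-p>1$, then $d(p,q)\le q-p$.
- If $p-q>1$, then $d(p,q)\le(p-q)\log(1+(p-q)/\eta)\le(p-q)^{3/2}/\sqrt\eta$.

In each case $d(p,q)\le\psi(p-q)/\eta$. If $\max\{p,g\}\ge\eta$, then $|p-q|\le|p-g|$, and (8) follows. Otherwise $p<q=\eta\le1/2$, and $d(p,q)\le\eta\le4\eta\,\psi(p-1)$. ∎
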